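\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A parameter-free surrogate constraint perturbation\\ that optimally accelerates simultaneous projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bonacker, Gibali and K\"ufer showed that, when the simultaneous projection method zigzags, a surrogate constraint perturbation improves the estimate for a single step. Their result gives no improved rate of convergence.

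We introduce a damped surrogate constraint perturbation with a global accelerated rate. Suppose that the sets are linearly regular with constant $\kappa$. Then $k$ simultaneous projections multiply the distance to the intersection by at most $2\exp(-\sqrt2\,k/\kappa)$. Without regularity, the residual is at most $R/(\sqrt2\,k)$, where $R$ is the initial distance. The method knows neither $\kappa$ nor $R$, and it uses no restarts or line searches. For subgradient projections of smooth constraints, the same linear rate holds asymptotically.

The constant $\sqrt2$ is sharp in both bounds. In particular, in high dimension no deterministic method built on the simultaneous projection operator can guarantee a factor below $(1-\sqrt2/\kappa)^k$.

\medskip\noindent
\textbf{Keywords:} projection methods, surrogate constraints, linear regularity, Chebyshev polynomials, lower complexity bounds.

\noindent\textbf{MSC:} 65K10, 90C25, 90C60.
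\end{abstract}

\section{Introduction}

We study the \emph{convex feasibility problem} (CFP)
\begin{equation}\label{eq:cfp}
\text{find } x\in C:=\bigcap_{i\in I}C_i,\qquad C_i:=\{x\in\R^n\mid\varphi_i(x)\le0\},
\end{equation}
where $I=\{1,\dots,m\}$, the functions $\varphi_i:\R^n\to\R$ are convex and $C\ne\emptyset$. Such problems arise, for example, as the subproblems of the level set scheme for constrained optimization \cite{gkrs}. The simultaneous projection method iterates the operator $\bT(x)=x+\sum_iw_is_i(x)$, where $s_i(x)$ is the step from $x$ to its metric or subgradient projection for $C_i$ and the $w_i$ are convex weights.

Write $d_C$ for the distance to $C$. The speed of the method is governed by the constant $\kappa$ in the \emph{linear regularity} inequality
\begin{equation}\label{eq:linreg}
d_C(x)^2\le\kappa^2\sum_{i\in I}w_i\,d_{C_i}(x)^2 .
\end{equation}
This inequality holds on bounded sets for polyhedra and under Slater's condition \cite{bb}. Already for two lines, the method needs on the order of $\kappa^2\ln(1/\varepsilon)$ steps to reach relative accuracy $\varepsilon$.

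Bonacker, Gibali and K\"ufer \cite{bgk} proposed the heavy ball and surrogate constraint perturbations to counter this slow convergence. Their main theorem \cite[Section 3.4]{bgk}, which builds on work of Dudek \cite{dudek}, concerns one perturbed step from $x$ to $x^{SC}$. If no $s_i(x)$ makes an acute angle with the previous step, it gives
\begin{equation}\label{eq:bgk}
\|x^{SC}-z\|^2\le\|x-z\|^2-\frac1{\sin^2\alpha}\sum_{i\in I}w_i\|s_i(x)\|^2\qquad(z\in C),
\end{equation}
where $\pi-\alpha$ is the angle between two consecutive steps. There is no control on how often $\alpha$ is small, so \eqref{eq:bgk} does not lower the bound on the number of iterations.

We replace \eqref{eq:bgk} by a sharp estimate for the whole iteration, with no assumption on angles. Our method keeps one surrogate half-space and moves part of the way towards it before each application of $\bT$. For metric projections, with initial distance $R$ and $\kappa\ge\sqrt2$, its output after $k$ evaluations of $\bT$ satisfies
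\begin{equation}\label{eq:intro}
d_C(\hat y^k)\le\frac{R}{T_k\big(\kappa^2/(\kappa^2-1)\big)}\le2e^{-\sqrt2\,k/\kappa}R ,
\end{equation}
where $T_k$ is the Chebyshev polynomial (Theorem \ref{thm:main}). The method does not use $\kappa$. Theorem \ref{thm:smooth} gives the same asymptotic rate for subgradient projections of smooth constraints. Theorem \ref{thm:lower} shows that no deterministic perturbation of $\bT$ can improve the constant $\sqrt2$.

The order $\kappa\ln(1/\varepsilon)$ is already known, because the sum in \eqref{eq:linreg} is a smooth convex function with quadratic growth. To compare results, write the rate for the distance as $\exp(-ck/\kappa)$ for large $\kappa$. Restarting Nesterov's method gives $c=1/(2e)$ \cite{nng}. Tuned momentum gives $c=1/4$, or $c=1-1/\sqrt2$ if the solution is unique; see \cite{adlr} and the survey there. Under the additional assumption of strong convexity, the optimal gradient method gives $c=1$ \cite{td}. All these methods use $\kappa$. Recent parameter-free methods for growth conditions or strong convexity \cite{bcarz,jtz,kvdg} reach the optimal order, but are not shown to reach the optimal constant. Without regularity, the optimized gradient method \cite{kf} bounds the residual by about $\sqrt2R/k$, which is twice our bound.

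More is known for affine subspaces. There the Chebyshev and conjugate gradient iterations give $c=2$; see \cite{gtd} for an adaptive heavy ball form. Exact minimax values for two affine subspaces are found in \cite{han}, and local Chebyshev acceleration for manifolds in \cite{zc}. Our lower bound shows that, for methods built on $\bT$, the value $c=2$ does not extend to convex sets.

Several of our tools come from earlier work. The half-space attached to a simultaneous step is due to Pierra \cite{pierra}. Aggregating old half-spaces into one is the idea behind \cite{cfm,dudek,kiwiel}, and accelerated level methods \cite{dll,lan} also combine projections onto cuts with averaging. For a fixed value of its parameter, our potential is modeled on that of \cite{td}. The lower bound uses the resisting oracle technique of \cite{ny}, with a chain construction in the spirit of \cite{dt,wang}. To our knowledge, the new ingredients are the Chebyshev estimate of Lemma \ref{lem:step}, the minimax property in Lemma \ref{lem:minimax}, which removes the need to know $\kappa$, and the sets in Section \ref{sec:lower}.

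Section \ref{sec:prelim} collects facts on projection steps and Chebyshev polynomials. Section \ref{sec:pert} defines the perturbation and proves the upper bounds, and Section \ref{sec:lower} proves the lower bounds.

\section{Preliminaries}\label{sec:prelim}

To each constraint we attach a step $s_i(x)\in\R^n$ and a residual $r_i(x)\ge0$. We work in one of two settings.

\begin{itemize}
\item[(A)] \emph{Subgradient projections.} If $\varphi_i(x)>0$, then $s_i(x)=-\varphi_i(x)\xi_i/\|\xi_i\|^2$ for some $\xi_i\in\partial\varphi_i(x)$. Otherwise $s_i(x)=0$. We put $r_i=\|s_i\|$.
\item[(B)] \emph{Distance-like residuals.} The function $r_i\ge0$ is convex and vanishes exactly on $C_i$, and $r_i^2/2$ has a $1$-Lipschitz gradient. We put $s_i=-\nabla(r_i^2/2)$.
\end{itemize}

The main example of (B) is $r_i=d_{C_i}$, for which $x+s_i(x)$ is the metric projection $P_{C_i}(x)$. This includes subgradient projections for linear inequalities. Another example is $r_i(x)=d_{Q_i}(M_ix)/\|M_i\|$, for a constraint $M_ix\in Q_i$ with a matrix $M_i\neq0$ and a closed convex set $Q_i$. Every constraint in the radiation therapy problems of \cite{bgk} can be written in this way, with $Q_i$ a product of intervals or a ball.

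Fix weights $w_i>0$ with sum $1$ and define
\[
p(x)=\sum_iw_is_i(x),\qquad\bT(x)=x+p(x),\qquad\rho(x)=\Big(\sum_iw_ir_i(x)^2\Big)^{1/2}.
\]
In setting (B), convexity of $r_i$ and the descent lemma for $r_i^2/2$ give, for all $x$ and $u$,
\begin{align}
r_i(x)r_i(u)&\ge r_i(x)^2-\ip{s_i(x)}{u-x},\label{eq:convex}\\
r_i(u)^2&\le r_i(x)^2-2\ip{s_i(x)}{u-x}+\|u-x\|^2.\label{eq:descent}
\end{align}
Hence $\|s_i(x)\|\le r_i(x)$, and $\ip{s_i(x)}{z-x}\ge r_i(x)^2$ for $z\in C_i$. Both facts also hold in setting (A), the second by the subgradient inequality. In either setting we can therefore define
\[
h(x)=\big(\rho(x)^2-\|p(x)\|^2\big)^{1/2},
\]
and we have
\begin{equation}\label{eq:cut}
C\subseteq H(x):=\{u\mid\ip{p(x)}{u-\bT(x)}\ge h(x)^2\}.
\end{equation}
For metric and subgradient projections, $h^2=\sum_iw_i\|s_i-p\|^2$. Thus $h$ measures how strongly the constraints conflict at $x$.

\begin{lemma}\label{lem:coupling}
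In setting (B), all $x,x',u\in\R^n$ satisfy
\begin{align}
\rho(u)^2&\le h(x)^2+\|u-\bT(x)\|^2,\label{eq:major}\\
h(x')^2+\ip{p(x')}{\bT(x')-\bT(x)}&\le h(x)h(x').\label{eq:coupling}
\end{align}
\end{lemma}

\begin{proof}
Averaging \eqref{eq:descent} gives \eqref{eq:major}. Write $p'=p(x')$, $h'=h(x')$ and $h=h(x)$. Let $\sigma>0$ and $u=\bT(x)-\sigma p'$. We average \eqref{eq:convex} at $x'$, then apply the Cauchy--Schwarz inequality and \eqref{eq:major}:
\[
h'^2+\ip{p'}{\bT(x')-\bT(x)}+\sigma\|p'\|^2\le\rho(x')\rho(u)\le\frac\sigma2\big(h'^2+\|p'\|^2\big)+\frac1{2\sigma}\big(h^2+\sigma^2\|p'\|^2\big).
\]
The terms with $\|p'\|^2$ cancel. Taking the infimum over $\sigma$ gives \eqref{eq:coupling}.
\end{proof}

A regularity constant can always be enlarged, so we assume $\kappa\ge\sqrt2$. We put
\[
t_\kappa=\frac{\kappa^2}{\kappa^2-1}\in(1,2],\qquad
q_\kappa=t_\kappa-\sqrt{t_\kappa^2-1}=\frac{\sqrt{2\kappa^2-1}-1}{\sqrt{2\kappa^2-1}+1}\le e^{-\sqrt2/\kappa}.
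\]

\begin{lemma}\label{lem:reg}
Let $y\in\R^n$ and $h\ge0$. Suppose that $d_C(u)^2\le\kappa^2(h^2+\|u-y\|^2)$ whenever $\|u-y\|\le d_C(y)$. Then $h^2\ge(t_\kappa-1)d_C(y)^2$.
\end{lemma}

\begin{proof}
Take $u=P_C(y)+t_\kappa(y-P_C(y))$. Then $d_C(u)=t_\kappa d_C(y)$ and $\|u-y\|=(t_\kappa-1)d_C(y)$. Insert these values and use $\kappa^2=t_\kappa/(t_\kappa-1)$.
\end{proof}

The Chebyshev polynomials are given by $T_k(\cosh\gamma)=\cosh k\gamma$ and $U_k(\cosh\gamma)=\sinh((k+1)\gamma)/\sinh\gamma$, with $U_{-1}=0$. We also write
\[
A_k(t)=(t+1)U_{k-1}(t)^2 .
\]
Then $A_0=0$, $A_k(1)=2k^2$ and $T_k^2=1+(t-1)A_k$. For $k\ge0$ the addition formulas give
\begin{gather}
T_k=U_k-tU_{k-1},\qquad T_{k+1}=tU_k-U_{k-1},\qquad U_k^2-2tU_kU_{k-1}+U_{k-1}^2=1,\label{eq:cheb1}\\
U_k^2=\sum_{j=0}^kU_{2j},\qquad2tU_k=U_{k+1}+U_{k-1},\qquad2T_kU_k=U_{2k}+1.\label{eq:cheb2}
\end{gather}

\begin{lemma}\label{lem:ratio}
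For $1\le j\le l$, the function $U_j'/U_l'$ is positive and nonincreasing on $[1,\infty)$.
\end{lemma}

\begin{proof}
The zeros of $U_j$, and hence those of $U_j'$, lie in $(-1,1)$. So $U_j'>0$ on $[1,\infty)$. The derivatives are multiples of Gegenbauer polynomials and obey the recurrence \cite[Section 4.7]{szego}
\[
jU_{j+1}'=2(j+1)tU_j'-(j+2)U_{j-1}'\qquad(j\ge1).
\]
Divide by $U_j'$ and start from $U_0'=0$. Induction shows that $U_{j+1}'/U_j'$ is increasing on $[1,\infty)$, and the claim follows by taking products.
\end{proof}

\section{Perturbation of the simultaneous projection method}\label{sec:pert}

We first define the perturbation for arbitrary step lengths and show that it preserves convergence. We then choose the step lengths and estimate the convergence speed.

\subsection{The damped surrogate constraint perturbation}

Let $y^0\in\R^n$ be arbitrary, and put $\hat y^0=y^0$ and $h_0=0$. At iteration $k$, the perturbation vector and the surrogate half-space are
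\[
v^k=\hat y^k-y^k,\qquad S^k=\{u\mid\ip{v^k}{u-\hat y^k}\ge0\},
\]
so that $S^k=\R^n$ if $v^k=0$. Given a step length $\beta_k\in[0,1]$, we compute
\begin{equation}\label{eq:method}
x^{k+1}=y^k+\beta_kv^k,\qquad y^{k+1}=\bT(x^{k+1}),\qquad\hat y^{k+1}=P_{S^k\cap H(x^{k+1})}(y^{k+1}),
\end{equation}
and we record $h_{k+1}=h(x^{k+1})$.

Thus $y^{k+1}=\bT(y^k+\beta_kv^k)$ is an inner perturbation in the terminology of \cite{bgk}. The projection onto two half-spaces has a closed form and costs $O(n)$ operations.

\begin{proposition}\label{prop:fejer}
In both settings, the scheme \eqref{eq:method} is well defined. For all $z\in C$,
\begin{align}
\|\hat y^k-z\|^2&\le\|y^k-z\|^2-\|v^k\|^2,\label{eq:f0}\\
\|x^{k+1}-z\|^2&\le\|y^k-z\|^2-\beta_k(2-\beta_k)\|v^k\|^2,\label{eq:f1}\\
\|y^{k+1}-z\|^2&\le\|x^{k+1}-z\|^2-2h_{k+1}^2-\|p(x^{k+1})\|^2.\label{eq:f2}
\end{align}
The three sequences converge to one point $x^*\in C$, and $\|y^k-x^*\|\le2d_C(y^k)$.
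\end{proposition}

\begin{proof}
By induction, \eqref{eq:cut} and the variational inequality of the projection give
\[
C\subseteq S^k\cap H(x^{k+1})\subseteq S^{k+1}.
\]
Hence $\ip{v^k}{z-y^k}\ge\|v^k\|^2$ and $\ip{p(x^{k+1})}{z-y^{k+1}}\ge h_{k+1}^2$. Expanding the squares gives the three inequalities.

It follows that the iterates are bounded and that $\rho(x^k)\to0$. Every cluster point of $\{x^k\}$ therefore lies in $C$: in setting (A) because subgradients are bounded on bounded sets, and in setting (B) because $\rho$ is continuous. Taking such a cluster point as $z$ proves convergence. Taking $z=P_C(y^k)$ gives $\|x^*-z\|\le d_C(y^k)$, which proves the last claim.
\end{proof}

\begin{remark}
Let $\beta_k=1$ and $x=x^{k+1}$, and suppose that $p=p(x)$ makes an angle $\alpha\in(0,\pi/2]$ with $-v^k$. Let $d$ be the component of $p$ orthogonal to $v^k$. The point $x+\rho(x)^2d/\|d\|^2$ lies on the boundaries of $S^k$ and $H(x)$. It differs from $y^{k+1}$ by a nonnegative combination of $v^k$ and $p$, so it equals $\hat y^{k+1}$. This is the point $x^{SC}$ of \cite{bgk}, with $\rho(x)^2$ in place of $\|p\|^2$ in the step length. It decreases the squared distance from $x$ to any $z\in C$ by at least $\rho(x)^4/(\|p\|^2\sin^2\alpha)$, so it satisfies \eqref{eq:bgk}. Our global estimates come from taking $\beta_k<1$ for $k\geq1$.
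\end{remark}

\subsection{The choice of the step length}

We choose $\beta_k$ by the rule
\begin{equation}\label{eq:rule}
F_k(t)=A_k(t)h_k^2-T_k(t)^2\|v^k\|^2,\qquad
\tau_k\in\operatorname*{argmax}_{1\le t\le2}F_k(t),\qquad
\beta_k=\frac{T_k(\tau_k)}{U_k(\tau_k)}.
\end{equation}
By \eqref{eq:cheb1}, $\beta_k\in(0,1]$. Finding $\tau_k$ is a scalar problem that involves only $k$, $h_k$ and $\|v^k\|$. It requires no evaluation of the constraints, and we assume that it is solved exactly. The next two lemmas explain the rule.

\begin{lemma}\label{lem:step}
Let $k\ge0$, $\theta\ge1$ and $\beta_k\in[0,1]$. If $k\ge1$, assume that
\begin{equation}\label{eq:theta}
h_{k+1}^2+\ip{p(x^{k+1})}{y^{k+1}-y^k}\le\theta h_kh_{k+1}.
\end{equation}
Then, for all $z\in C$ and $t\ge1$,
\begin{align*}
\|y^{k+1}-z\|^2+F_{k+1}(t)\le{}&\|y^k-z\|^2+F_k(t)+\big(T_k(t)-\beta_kU_k(t)\big)^2\|v^k\|^2\\
&+(\theta^2-1)A_{k+1}(t)h_{k+1}^2 .
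\end{align*}
\end{lemma}

\begin{proof}
All polynomials are evaluated at $t$. Write $a=U_{k-1}$, $b=U_k$, $\beta=\beta_k$, $v=v^k$ and $p=p(x^{k+1})$. Since $\hat y^{k+1}$ belongs to $S^k$ and to $H(x^{k+1})$,
\[
\ip{v}{v^{k+1}}\ge(1-\beta)\|v\|^2-\ip vp,\qquad\ip{p}{v^{k+1}}\ge h_{k+1}^2 .
\]
We insert these bounds into the expansion of $\|T_{k+1}v^{k+1}-a\beta v-(a+b)p\|^2\ge0$ and obtain
\begin{align*}
T_{k+1}^2\|v^{k+1}\|^2\ge{}&2T_{k+1}a\beta\big((1-\beta)\|v\|^2-\ip vp\big)+2T_{k+1}(a+b)h_{k+1}^2\\
&-\|a\beta v+(a+b)p\|^2 .
\end{align*}
Let $\Delta=\|y^k-z\|^2-\|y^{k+1}-z\|^2+T_{k+1}^2\|v^{k+1}\|^2$. Together with \eqref{eq:f1} and \eqref{eq:f2}, the last inequality gives
\begin{align*}
\Delta\ge{}&\big[2\beta(1+aT_{k+1})-\beta^2(1+2aT_{k+1}+a^2)\big]\|v\|^2+2\big[1+(a+b)T_{k+1}\big]h_{k+1}^2\\
&-2a(T_{k+1}+a+b)\,\beta\ip vp-\big[(a+b)^2-1\big]\|p\|^2 .
\end{align*}
By \eqref{eq:cheb1}, the coefficients simplify as follows:
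\begin{gather*}
1+aT_{k+1}=bT_k,\qquad1+2aT_{k+1}+a^2=b^2,\qquad1+(a+b)T_{k+1}=(t+1)b(b-a),\\
2a(T_{k+1}+a+b)=(a+b)^2-1=2(t+1)ab .
\end{gather*}
Since $\beta v+p=y^{k+1}-y^k$, we arrive at
\[
\Delta\ge\big[T_k^2-(T_k-\beta b)^2\big]\|v\|^2+2A_{k+1}h_{k+1}^2-2(t+1)ab\big(h_{k+1}^2+\ip p{y^{k+1}-y^k}\big).
\]
The subtracted term vanishes for $k=0$. For $k\ge1$, \eqref{eq:theta} bounds it by
\[
2(t+1)ab\,\theta h_kh_{k+1}\le A_kh_k^2+\theta^2A_{k+1}h_{k+1}^2 .
\]
Rearranging proves the lemma.
\end{proof}

If $\kappa$ were known, we could fix $t=t_\kappa$ and choose $\beta_k$ so that the squared term in Lemma \ref{lem:step} vanishes. The rule \eqref{eq:rule} makes it vanish only at $\tau_k$. At every other $t$, however, it is absorbed by the gap $F_k(\tau_k)-F_k(t)$.

\begin{lemma}\label{lem:minimax}
If $\beta_k$ is chosen by \eqref{eq:rule}, then
\[
G(t):=F_k(t)+\big(T_k(t)-\beta_kU_k(t)\big)^2\|v^k\|^2\le F_k(\tau_k)\qquad\text{for all }t\in[1,2].
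\]
\end{lemma}

\begin{proof}
For $k=0$ both sides are zero, so let $k\ge1$. By \eqref{eq:cheb2},
\[
G=h_k^2\,(1+t)\sum_{j=0}^{k-1}U_{2j}+\beta_k^2\|v^k\|^2\sum_{j=0}^kU_{2j}-\beta_k\|v^k\|^2(U_{2k}+1)=\sum_{j=0}^{2k}c_jU_j ,
\]
with constants $c_j$ that are nonnegative for $0<j<2k$. Lemma \ref{lem:ratio} shows that
\[
\frac{G'}{U_{2k}'}=c_{2k}+\sum_{j=1}^{2k-1}c_j\frac{U_j'}{U_{2k}'}
\]
is nonincreasing on $[1,\infty)$.

The choice of $\beta_k$ gives $G(\tau_k)=F_k(\tau_k)$ and $G'(\tau_k)=F_k'(\tau_k)$. If $\tau_k<2$, then $G'(\tau_k)\le0$, and so $G'\le0$ on $[\tau_k,2]$. If $\tau_k>1$, then $G'(\tau_k)\ge0$, and so $G'\ge0$ on $[1,\tau_k]$. Hence $\tau_k$ maximizes $G$ on $[1,2]$.
\end{proof}

\subsection{Convergence speed of the perturbed method}

From now on the step lengths are given by \eqref{eq:rule}. Put $z=P_C(y^0)$ and $R=d_C(y^0)$, and define the potential
\[
E_k=\|y^k-z\|^2+F_k(\tau_k),\qquad E_0=R^2 .
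\]
Whenever the hypothesis of Lemma \ref{lem:step} holds, we can apply Lemmas \ref{lem:step} and \ref{lem:minimax} at $t=\tau_{k+1}$. This gives
\begin{equation}\label{eq:Edec}
E_{k+1}\le E_k+(\theta^2-1)A_{k+1}(\tau_{k+1})h_{k+1}^2 .
\end{equation}
Moreover, $E_k\ge d_C(y^k)^2+F_k(t)$ for $t\in[1,2]$, and \eqref{eq:f0} implies $\|v^k\|^2\le d_C(y^k)^2-d_C(\hat y^k)^2$. Using $T_k^2=1+(t-1)A_k$, we obtain
\begin{equation}\label{eq:Elow}
E_k\ge A_k(t)\big(h_k^2-(t-1)d_C(y^k)^2\big)+T_k(t)^2d_C(\hat y^k)^2\qquad(1\le t\le2).
\end{equation}
In particular $E_k\ge0$.

\subsubsection{Metric projections and distance-like residuals}

\begin{theorem}\label{thm:main}
In setting (B), the method \eqref{eq:method}, \eqref{eq:rule} has the following properties.
\begin{itemize}
\item[(a)] For every $k\ge1$,
\[
\rho(y^k)\le\frac{R}{\sqrt2\,k}.
\]
\item[(b)] Let $\kappa\ge\sqrt2$ be any constant such that $d_C\le\kappa\rho$ on the closed ball with center $P_C(y^0)$ and radius $2R$. Then, for every $k\ge1$,
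\[
d_C(\hat y^k)\le\frac R{T_k(t_\kappa)}\le2q_\kappa^kR\le2e^{-\sqrt2\,k/\kappa}R .
\]
Moreover, $\limsup_{k\to\infty}\|y^k-x^*\|^{1/k}\le q_\kappa$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:coupling}, condition \eqref{eq:theta} holds with $\theta=1$. Hence \eqref{eq:Edec} gives $E_k\le R^2$ for all $k$.

(a) Taking $t=1$ in \eqref{eq:Elow} gives $2k^2h_k^2\le R^2$. By \eqref{eq:major}, $\rho(y^k)\le h_k$.

(b) Proposition \ref{prop:fejer} gives $d_C(y^k)\le\|y^k-z\|\le R$. So every $u$ with $\|u-y^k\|\le d_C(y^k)$ lies in the given ball. By \eqref{eq:major} and Lemma \ref{lem:reg},
\begin{equation}\label{eq:hlow}
h_k^2\ge(t_\kappa-1)d_C(y^k)^2 .
\end{equation}
Taking $t=t_\kappa$ in \eqref{eq:Elow} now gives $T_k(t_\kappa)d_C(\hat y^k)\le R$. The remaining two inequalities follow from $2T_k(t_\kappa)=q_\kappa^{-k}+q_\kappa^k$ and $q_\kappa\le e^{-\sqrt2/\kappa}$.

For $1<t<t_\kappa$, \eqref{eq:Elow} and \eqref{eq:hlow} give
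\begin{equation}\label{eq:yrate}
(t_\kappa-t)A_k(t)\,d_C(y^k)^2\le E_k .
\end{equation}
We have $A_k(t)^{1/(2k)}\to t+\sqrt{t^2-1}$ and $\|y^k-x^*\|\le2d_C(y^k)$. Letting $t\uparrow t_\kappa$ proves the last claim.
\end{proof}

For metric projections the hypothesis of (b) is \eqref{eq:linreg}, so this proves \eqref{eq:intro}. Since $\|v^k\|\le d_C(y^k)$, part (b) also gives $\sum_k\beta_k\|v^k\|<\infty$. After normalizing the vectors $v^k$, the perturbations are therefore bounded in the sense of \cite{bgk}.

\subsubsection{Subgradient projections}

In setting (A), Proposition \ref{prop:fejer} retains convergence, and the standard one-step estimate, for arbitrary convex constraints. Acceleration cannot be expected in that generality. For $m=1$ the unperturbed method is Polyak's subgradient method, which is minimax optimal under an error bound among methods that stay in the span of the subgradients \cite{wang}. For smooth constraints we recover the rate $q_\kappa$.

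\begin{theorem}\label{thm:smooth}
In setting (A), suppose that each $\varphi_i$ has a locally Lipschitz gradient and is negative at some point. Let $x^*$ be the limit of the method \eqref{eq:method}, \eqref{eq:rule}. If \eqref{eq:linreg} holds near $x^*$ with $\kappa\ge\sqrt2$, then
\[
\limsup_{k\to\infty}\|y^k-x^*\|^{1/k}\le q_\kappa .
\]
\end{theorem}

\begin{proof}
Near $x^*$, only constraints with $\varphi_i(x^*)=0$ can be violated. The point $x^*$ does not minimize such a $\varphi_i$, so $\nabla\varphi_i$ is bounded away from zero near $x^*$. Let $L$ be a common local Lipschitz constant of the gradients. Below, $x$, $x'$ and $u$ are close to $x^*$. Note that $r_i(x)\le\|x-x^*\|$.

\emph{Step 1: linear convergence.} If $\varphi_i(x)>0$ and $0\le\epsilon\le1$, the descent lemma gives
\[
\varphi_i\big(x+(1+\epsilon)s_i(x)\big)\le-\epsilon\|\nabla\varphi_i(x)\|\,r_i(x)+2Lr_i(x)^2 .
\]
Hence $d_{C_i}(x+s_i(x))=O(r_i(x)^2)$. We also have
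\[
\sum_iw_i\|u-x-s_i(x)\|^2=h(x)^2+\|u-\bT(x)\|^2 .
\]
By \eqref{eq:linreg} and Minkowski's inequality, there is a constant $K$ such that
\begin{equation}\label{eq:approx}
d_C(u)\le\kappa\big(h(x)^2+\|u-\bT(x)\|^2\big)^{1/2}+K\rho(x)^2 .
\end{equation}
The choice $u=x$ gives $d_C(x)\le2\kappa\rho(x)$ near $x^*$. By Proposition \ref{prop:fejer}, for large $k$,
\[
d_C(y^{k+1})^2\le\big(1-(2\kappa)^{-2}\big)d_C(y^k)^2 .
\]
So $\|x^{k+1}-x^*\|\le2d_C(y^k)$ tends to zero geometrically.

\emph{Step 2: a degenerate case.} Suppose that all constraints are active at $x^*$ and have the same normalized gradient $\nu$ there. Then, for every $i$,
\[
s_i(x)=-\max\{0,\ip\nu{x-x^*}\}\,\nu+O(\|x-x^*\|^2),
\]
and so $h(x)=O(\|x-x^*\|^2)$. Taking $u=\bT(x)$ in \eqref{eq:approx} gives
\[
\|y^{k+1}-x^*\|\le2d_C(y^{k+1})=O(\|y^k-x^*\|^2),
\]
which proves the theorem in this case.

In every other case, $\rho(x)=O(h(x))$ near $x^*$. Indeed, suppose that $h/\rho\to0$ along a sequence tending to $x^*$. Then $\|p\|/\rho\to1$ and $\|s_i-p\|/\rho\to0$. Along a subsequence, all the vectors $s_i/\rho$ converge to the same unit vector. So all constraints are violated along this subsequence, and their normalized gradients have the same limit. This is the degenerate case. From now on we assume $\rho=O(h)$.

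\emph{Step 3: condition \eqref{eq:theta}.} We mark quantities at $x'$ by a prime. Suppose that $\varphi_i$ is positive at $x$ and $x'$, with gradients $g$ and $g'$. Convexity and $\varphi_i(x)=-\ip g{s_i}$ give
\begin{align*}
\ip{s_i'}{x'+s_i'-x-s_i}
&=\frac{r_i'}{\|g'\|}\big(\varphi_i(x')+\ip{g'}{x-x'}+\ip{g'}{s_i}\big)\\
&\le\frac{r_i'}{\|g'\|}\ip{g'-g}{s_i}\le K'\|x-x'\|\,r_ir_i'
\end{align*}
with a constant $K'$. If $x$ or $x'$ lies in $C_i$, the left side is nonpositive, so the final bound still holds. Averaging over $i$ gives
\[
h'^2+\ip{p'}{\bT(x')-\bT(x)}\le\sum_iw_i\ip{s_i'-p'}{s_i-p}+K'\|x-x'\|\rho\rho'\le\big(1+O(\|x-x'\|)\big)hh'.
\]
By Step 1, for large $k$ condition \eqref{eq:theta} holds with numbers $\theta_k\ge1$ such that $\theta_k-1$ decays geometrically.

\emph{Step 4: the potential stays bounded.} We claim that
\begin{equation}\label{eq:absorb}
A_k(\tau_k)h_k^2\le(1+k^2)E_k\qquad(k\ge1).
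\end{equation}
Put $V=h_k^2-(\tau_k-1)\|v^k\|^2$. Since
\[
F_k(t)=A_k(t)\big(h_k^2-(t-1)\|v^k\|^2\big)-\|v^k\|^2 ,
\]
inequality \eqref{eq:f0} gives $E_k\ge A_k(\tau_k)V$. This proves \eqref{eq:absorb} if $\tau_k=1$. If $\tau_k>1$, then
\[
0\le F_k'(\tau_k)=A_k'(\tau_k)V-A_k(\tau_k)\|v^k\|^2 .
\]
All zeros of $A_k$ lie in $[-1,1)$, so $A_k'/A_k$ is positive and decreasing on $[1,2]$. Its value at $1$ is $\frac12+\frac23(k^2-1)\le k^2$. Hence $\|v^k\|^2\le k^2V$ and $h_k^2\le(1+k^2)V$, which proves \eqref{eq:absorb}.

For large $k$, \eqref{eq:Edec} and \eqref{eq:absorb} give $(1-\eta_k)E_{k+1}\le E_k$, where $\eta_k=(\theta_k^2-1)(1+(k+1)^2)$. The sequence $\{\eta_k\}$ is summable, so $\{E_k\}$ is bounded.

\emph{Step 5: conclusion.} Fix $\kappa'>\kappa$. For large $k$, Step 2 gives $K\rho(x^k)^2\le(\kappa'-\kappa)h_k$. By \eqref{eq:approx} and Lemma \ref{lem:reg}, the inequalities \eqref{eq:hlow} and \eqref{eq:yrate} then hold with $\kappa'$ in place of $\kappa$. As in Theorem \ref{thm:main}, the upper limit is at most $q_{\kappa'}$. Finally let $\kappa'\downarrow\kappa$.
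\end{proof}

The rate in Theorem \ref{thm:smooth} depends only on the weights and on the geometry of the sets near $x^*$. It does not depend on the scaling or the curvature of the $\varphi_i$.

\section{Limits of acceleration by perturbations}\label{sec:lower}

We now show that both parts of Theorem \ref{thm:main} are sharp, already for metric projections onto two sets with equal weights.

\subsection{Problem formulation}

\begin{definition}\label{def:method}
An \emph{$N$-step simultaneous method} receives $y^0$, chooses points $x^1,\dots,x^N$ one after another, and outputs a point $x^{N+1}$. After choosing $x^k$, for $k\le N$, it is told $\bT(x^k)$ and $r_1(x^k),\dots,r_m(x^k)$. Each point may be an arbitrary deterministic function of the information received so far.
\end{definition}

This class contains our method, relaxed and extrapolated simultaneous projections, and both perturbations of the simultaneous method in \cite{bgk}. It also contains every deterministic first-order method applied to $\rho^2$. The method may depend on $N$ and $\kappa$.

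Let $e_0,e_1,\dots,e_{N+1}\in\R^n$ be orthonormal. Choose numbers $\mu\ge0$, $\lambda_1,\dots,\lambda_N>\mu$ and $\lambda_{N+1}>0$. Let $\zeta_1,\dots,\zeta_{N+1}>0$ satisfy
\begin{equation}\label{eq:zeta}
\lambda_{j+1}\zeta_{j+1}^2=\frac{\lambda_j-\mu}{(1+\lambda_j)^2}\,\zeta_j^2\qquad(1\le j\le N).
\end{equation}
For $1\le j\le N+1$, define
\[
u_j(x)=\zeta_j-\ip{e_j}x,\qquad
\psi_j=\Big(\mu\sum_{l=1}^{j-1}u_l^2+\lambda_ju_j^2\Big)^{1/2},\qquad\psi=\max_j\psi_j .
\]
These functions are convex, and
\begin{equation}\label{eq:chain}
\psi_j^2-\psi_{j+1}^2=(\lambda_j-\mu)u_j^2-\lambda_{j+1}u_{j+1}^2 .
\end{equation}
We consider the starting point $y^0=0$, the weights $w_1=w_2=\frac12$, and the metric projections onto
\begin{equation}\label{eq:sets}
C_1=\{x\mid\psi(x)\le\ip{e_0}x\},\qquad C_2=\{x\mid\psi(x)\le-\ip{e_0}x\}.
\end{equation}
The intersection $C$ is the set where $\ip{e_0}{\cdot}$ and all $u_j$ vanish. Thus $R^2=\sum_j\zeta_j^2$.

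\subsection{Results}

The first lemma shows that one evaluation of $\bT$ reveals at most one new direction.

\begin{lemma}\label{lem:chain}
Let $1\le k\le N$, and let $x$ be orthogonal to $e_0$ and to $e_k,\dots,e_{N+1}$. Then $\bT(x)$ is the minimizer of
\[
y\mapsto\|y-x\|^2+\max_{j\le k}\psi_j(y)^2 ,
\]
and the minimum value equals $r_1(x)^2=r_2(x)^2$.
\end{lemma}

\begin{proof}
Let $y$ be the minimizer. There are convex weights $\omega_j$ such that
\[
x-y=\tfrac12\sum_{j\le k}\omega_j\nabla(\psi_j^2)(y).
\]
So $y-x\in\operatorname{span}\{e_1,\dots,e_k\}$. In particular, $y\perp e_0$ and $u_j(y)=\zeta_j$ for $j>k$. The component along $e_k$ gives
\[
u_k(y)=\frac{\zeta_k}{1+\omega_k\lambda_k}\ge\frac{\zeta_k}{1+\lambda_k}.
\]
By \eqref{eq:zeta} and \eqref{eq:chain}, $\psi_k(y)\ge\psi_{k+1}(y)\ge\dots\ge\psi_{N+1}(y)$. Hence $y$ also minimizes the larger function $\|\cdot-x\|^2+\psi^2$, with the same value. Since $x\perp e_0$ and $\psi$ is constant in the direction $e_0$, the projections of $x$ onto $C_1$ and $C_2$ are $y+\psi(y)e_0$ and $y-\psi(y)e_0$. Both claims follow.
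\end{proof}

\begin{theorem}\label{thm:lower}
Let $N\ge1$ and $n\ge2N+3$, and fix an $N$-step simultaneous method.
\begin{itemize}
\item[(a)] There are sets of the form \eqref{eq:sets} for which
\[
\rho(x^{N+1})\ge\frac R{\sqrt2\,(N+2+\ln N)} .
\]
\item[(b)] For every $\kappa\ge\sqrt3$, there are sets of the form \eqref{eq:sets} that satisfy \eqref{eq:linreg} on all of $\R^n$ and for which
\[
d_C(x^{N+1})\ge\Big(1-\frac{\sqrt2}\kappa\Big)^NR .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Fix the scalar parameters, whose values are given below. We choose the directions while the method runs. Once $x^k$ is known, for $1\le k\le N+1$, let $e_k$ be a unit vector orthogonal to $x^1,\dots,x^k$ and to $e_1,\dots,e_{k-1}$. For $k\le N$, we give the answer described in Lemma \ref{lem:chain}, which involves only $e_1,\dots,e_k$. At the end, let $e_0$ be a unit vector orthogonal to all $x^k$ and to $e_1,\dots,e_{N+1}$.

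These choices are possible because $n\ge2N+3$. By Lemma \ref{lem:chain}, all answers are correct for the resulting sets. Moreover,
\begin{equation}\label{eq:out}
u_{N+1}(x^{N+1})=\zeta_{N+1},\qquad\ip{e_0}{x^{N+1}}=0 .
\end{equation}

(a) Take $\mu=0$ and $\lambda_j=1/(2j)$ for $j\le N$, and normalize by $\lambda_{N+1}\zeta_{N+1}^2=1$. For $k\le N$, \eqref{eq:zeta} gives
\[
\lambda_k\zeta_k^2=\prod_{j=k}^N\Big(1+\frac1{2j}\Big)^2\le\prod_{j=k}^N\frac{2j+1}{2j-1}=\frac{2N+1}{2k-1}.
\]
The number $\sigma=(\sum_{k\le N}\zeta_k^2)^{1/2}$ does not depend on $\lambda_{N+1}$, and
\[
\sigma^2\le(2N+1)\sum_{k=1}^N\frac{2k}{2k-1}\le2(N+1+\ln N)^2 .
\]
Choose $\lambda_{N+1}=1/\sigma$, so that $R^2=\sigma^2+\sigma$. Each of the two sets lies in one of the half-spaces $\{\lambda_{N+1}^{1/2}u_{N+1}\le\pm\ip{e_0}\cdot\}$. By \eqref{eq:out},
\[
\rho(x^{N+1})^2\ge\frac1{1+\lambda_{N+1}}=\frac{R^2}{(1+\sigma)^2},
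\]
which proves (a).

(b) Let $\mu=1/(\kappa^2-1)$, and let $\lambda$ be the positive root of $2\lambda^2=\mu(1+3\lambda)$. Then $\lambda>\mu$. Take $\lambda_j=\lambda$ for $j\le N$ and $\lambda_{N+1}=\mu$.

We first verify \eqref{eq:linreg}. Let $\alpha=\arcsin(1/\kappa)$, so that $\mu=\tan^2\alpha$ and $\cos^2\alpha\ge2\sin^2\alpha$. Put $a=(\sum_ju_j^2)^{1/2}$ and $b=|\ip{e_0}\cdot|$, so that $d_C^2=a^2+b^2$. Since $\psi\ge\psi_{N+1}=a\tan\alpha$, the $1$-Lipschitz functions $a\sin\alpha\mp\ip{e_0}\cdot\cos\alpha$ are nonpositive on $C_1$ and $C_2$, respectively. Hence
\[
2\rho^2\ge(a\sin\alpha+b\cos\alpha)^2+\max\{0,a\sin\alpha-b\cos\alpha\}^2 .
\]
If $b\cos\alpha\le a\sin\alpha$, the right side equals $2a^2\sin^2\alpha+2b^2\cos^2\alpha$. Otherwise it is at least $3a^2\sin^2\alpha+b^2\cos^2\alpha$. In both cases $\rho^2\ge d_C^2\sin^2\alpha$, which is \eqref{eq:linreg}.

Next, \eqref{eq:zeta} gives $\mu\zeta_{N+1}^2=\bar q^{\,2N}\lambda\zeta_1^2$, where $\bar q>0$ and
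\[
\bar q^{\,2}=\frac{1-\mu/\lambda}{(1+\lambda)^2}=\frac1{(1+\lambda)(1+3\lambda)}\ge\frac1{(1+2\lambda)^2}.
\]
Applying \eqref{eq:chain} at the origin shows that $\mu R^2=\psi_{N+1}(0)^2\le\psi_1(0)^2=\lambda\zeta_1^2$. With \eqref{eq:out} we get
\[
d_C(x^{N+1})\ge\zeta_{N+1}\ge\bar q^{\,N}R .
\]
Finally,
\[
\kappa^2=1+\frac1\mu=\frac{(1+\lambda)(1+2\lambda)}{2\lambda^2}\le\frac{(1+2\lambda)^2}{2\lambda^2}.
\]
Therefore $\bar q\ge1-2\lambda/(1+2\lambda)\ge1-\sqrt2/\kappa$.
\end{proof}

For $\kappa\ge\sqrt3$ and $0<\varepsilon<1$, let $N(\kappa,\varepsilon)$ be the least number of steps with which a simultaneous method guarantees $d_C\le\varepsilon R$, in every dimension and for metric projections onto all sets satisfying \eqref{eq:linreg}. Theorems \ref{thm:main} and \ref{thm:lower} give
\[
\Big(\frac\kappa{\sqrt2}-1\Big)\ln\frac1\varepsilon\;\le\;N(\kappa,\varepsilon)\;\le\;\Big\lceil\frac\kappa{\sqrt2}\ln\frac2\varepsilon\Big\rceil .
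\]

\section{Conclusions}

A damped step towards one surrogate half-space reduces the number of simultaneous projections from order $\kappa^2\ln(1/\varepsilon)$ to $\lceil(\kappa/\sqrt2)\ln(2/\varepsilon)\rceil$. The leading constant is optimal, and it is attained without knowledge of $\kappa$. The same method has the optimal leading constant for the residual when no regularity is assumed. It converges for arbitrary subgradient projections, and it keeps the accelerated asymptotic rate for the smooth constraints of Theorem \ref{thm:smooth}.

For fixed $\kappa$, the exponents of our upper and lower bounds still differ by a factor $1+O(1/\kappa)$. The lower bounds concern the methods of Definition \ref{def:method} in high dimension. They do not cover methods that use the individual projections separately, such as cyclic projections. We have not tested the perturbation numerically, and the treatment planning problems of \cite{bgk} would be a natural first test.

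\begin{thebibliography}{99}

\bibitem{adlr} J.-F. Aujol, C. Dossal, H. Labarri\`ere, A. Rondepierre, Heavy ball momentum for non-strongly convex optimization, arXiv:2403.06930 (2024)

\bibitem{bb} H.H. Bauschke, J.M. Borwein, On projection algorithms for solving convex feasibility problems, SIAM Review 38, 367--426 (1996)

\bibitem{bcarz} E. Benedetti, C. Castera, J.-F. Aujol, S. Rebegoldi, L. Zanni, Single-loop adaptive algorithm for convex and strongly convex optimization with anytime guarantees, arXiv:2612.34960 (2026)

\bibitem{bgk} E. Bonacker, A. Gibali, K.-H. K\"ufer, Accelerating two projection methods via perturbations with application to intensity-modulated radiation therapy, arXiv:1904.12002 (2019)

\bibitem{cfm} P.M. Camerini, L. Fratta, F. Maffioli, On improving relaxation methods by modified gradient techniques, Math. Program. Study 3, 26--34 (1975)

\bibitem{dll} Q. Deng, G. Lan, Z. Lin, Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization, arXiv:2412.06319 (2024)

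\bibitem{dt} Y. Drori, A. Taylor, On the oracle complexity of smooth strongly convex minimization, J. Complexity 68, 101590 (2022)

\bibitem{dudek} R. Dudek, Iterative method for solving the linear feasibility problem, J. Optim. Theory Appl. 132, 401--410 (2007)

\bibitem{gkrs} A. Gibali, K.-H. K\"ufer, D. Reem, P. S\"uss, A generalized projection-based scheme for solving convex constrained optimization problems, Comput. Optim. Appl. 70, 737--762 (2018)

\bibitem{gtd} B. Goujaud, A. Taylor, A. Dieuleveut, Quadratic minimization: from conjugate gradient to an adaptive heavy-ball method with Polyak step-sizes, arXiv:2210.06367 (2022)

\bibitem{han} Y. Han, F. Guan, K. Lv, Y. Bai, J. Yuan, An exchange law and the cost of unknown angles for Douglas--Rachford projection oracles, arXiv:2612.48343

\bibitem{jtz} L. Jiang, K. Tang, Z. Zhang, Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness, arXiv:2607.11878 (2026)

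\bibitem{kf} D. Kim, J.A. Fessler, Optimized first-order methods for smooth convex minimization, Math. Program. 159, 81--107 (2016)

\bibitem{kiwiel} K.C. Kiwiel, Block-iterative surrogate projection methods for convex feasibility problems, Linear Algebra Appl. 215, 225--259 (1995)

\bibitem{kvdg} I. Kuruzov, A. Vyguzov, I. Dorofeev, A. Gasnikov, Universal restart-free proximal acceleration with upper and lower curvature adaptation, arXiv:2611.41731 (2026)

\bibitem{lan} G. Lan, Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization, Math. Program. 149, 1--45 (2015)

\bibitem{nng} I. Necoara, Y. Nesterov, F. Glineur, Linear convergence of first order methods for non-strongly convex optimization, Math. Program. 175, 69--107 (2019)

\bibitem{ny} A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley (1983)

\bibitem{pierra} G. Pierra, Decomposition through formalization in a product space, Math. Program. 28, 96--115 (1984)

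\bibitem{szego} G. Szeg\H{o}, Orthogonal Polynomials, 4th edition, American Mathematical Society (1975)

\bibitem{td} A. Taylor, Y. Drori, An optimal gradient method for smooth strongly convex minimization, Math. Program. 199, 557--594 (2023)

\bibitem{wang} A.L. Wang, Optimal subgradient methods for Lipschitz convex optimization with error bounds, arXiv:2512.13863 (2025)

\bibitem{zc} D. Zheng, S. Chen, Polynomial acceleration of alternating projections: Chebyshev acceleration, convergence rates, and retractions, arXiv:2610.06150 (2026)

\end{thebibliography}
\end{document}
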